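# Maximum-entropy remote sampling with a totally positive covariance matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the maximum-entropy remote-sampling problem of Anstreicher, Fampa, Lee and Williams when the joint covariance matrix of the observable and target variables is totally positive. For such matrices, remote sampling with one target is easy, and a known determinantal inequality makes ordinary maximum-entropy sampling easy as well. We prove that exact remote sampling is NP-hard with two targets. With $n$ observable variables and $n$ targets we prove more: unless P = NP, no bound computable in polynomial time is always within an additive $n^c$ of the optimal value, for any constant $c$. Finally, with $n$ targets, exact optimization is NP-hard for the stationary covariance function $(\cosh u)^{-\alpha}$ on the line, for each fixed rational $0<\alpha<1$, although sorting suffices when $\alpha=1$. The hard instances are ill-conditioned.

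## 1. Introduction

Let $N$ be a set of $n$ observing points, let $T$ be a disjoint set of $t$ target points, and let $Y$ be a Gaussian vector indexed by $N\cup T$, with positive-definite covariance matrix $C$. Up to constants, the entropy of a set $S$ of points is $H(S):=\operatorname{ldet}C[S,S]$. The entropy left in $T$ once $S\subset N$ has been observed is

$$H_S(T):=\operatorname{ldet}C_S[T,T]=H(S\cup T)-H(S),$$

where $C_S$ denotes covariance conditioned on $Y_S$. Write

$$G(S):=H(T)-H_S(T)=H(S)-H_T(S)$$

for the information gained. The maximum-entropy remote-sampling problem and the maximum-entropy sampling problem are

$$\text{MERSP}:\quad z:=\max_{S\subset N,\ |S|=s}G(S),\qquad\qquad \text{MESP}:\quad \max_{S\subset N,\ |S|=s}H(S).$$

Anstreicher et al. [2] approached the first problem through the second. They proved that the MERSP is NP-hard by embedding in it the MESP, whose hardness is due to Ko et al. [9]. They obtained their best bound on $z$ by subtracting one MESP relaxation from another, and Ponte et al. [14] have recently strengthened that bound. In the experiments of [2], the MERSP was harder than the MESP, and increasingly so as $t$ grew. We ask how much of the tractability of the MESP can be carried over to the MERSP.

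For unrestricted covariance matrices, the MESP can be approximated within an additive $O(s)$ (Nikolov [12]), while the MERSP with one target already contains sparse regression, which is NP-hard (Natarajan [11]). Exact algorithms are known for some one-dimensional models. Das and Kempe [3] treat one target when the observing points lie on a line and their correlations decay exponentially. Al-Thani and Lee [1] solve the MESP when the covariance matrix or its inverse is tridiagonal (see also Fampa and Lee [4]).

We consider a broad class of one-dimensional models. Suppose that $N\cup T$ is linearly ordered. A matrix is *totally positive* (TP) if all of its minors are positive, and *totally nonnegative* (TN) if they are all nonnegative. For example, the covariance functions $\exp(-u^2)$ and $\exp(-|u|)$ on the line give TP and TN matrices, respectively (see Karlin [7]). In Section 2, we note that for TP matrices the MESP can be solved in polynomial time, as can the MERSP with one target. Thus the argument of [2] gives no hardness on this class. Our main results are that, for TP covariance matrices,

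1. solving the MERSP exactly is NP-hard for $t=2$ (Section 3);
2. for $t=n$, it is NP-hard to estimate $z$ within an additive $n^c+\ell^{1-\varepsilon}$, where $\ell$ is the length of the input and $c>0$ and $0<\varepsilon<1$ are any constants (Section 4);
3. for $t=n$, solving the MERSP exactly is NP-hard even for the single covariance function $(\cosh u)^{-\alpha}$, for any fixed rational $0<\alpha<1$ (Section 5).

The number of targets in the first result is the least possible. The exponent of $\ell$ in the second cannot be increased beyond 1, because the trivial bound $z\le G(N)$ has gap $O(\ell)$. The third fails at $\alpha=1$, where $G$ is additive. The second result limits every polynomial-time refinement of the bounds in [2,14]: unless P = NP, its worst-case gap is enormous on a class of matrices where the MESP needs no gap at all.

**Notation.** We write ldet for $\ln\det$, $e_1$ for the first unit vector, and $J$ for $\operatorname{diag}(1,-1,1,\dots)$ of the appropriate order. Rows and columns of submatrices are taken in increasing order. Except in Section 5, input matrices are rational, with numerators and denominators written in binary. A Laurent polynomial is given by listing all of its coefficients in a range $-d,\dots,d$.

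## 2. Total positivity

In this section, we collect some tools and dispose of the easy cases. The following facts are standard (see [7,13]).

- **(T1)** Nonnegative bidiagonal matrices, direct sums of square TN matrices, and products of TN matrices are TN. The product, in either order, of a square TP matrix and a nonsingular TN matrix is TP.
- **(T2)** A Vandermonde matrix $(u_j^k)$, with $0<u_1<u_2<\cdots$ and $k=0,1,\dots$, is TP. So is $F(q):=(q^{(i-j)^2})$, for $0<q<1$.
- **(T3)** If $Q$ is square and TP, then so is $JQ^{-1}J$.
- **(T4)** A square TN matrix remains TN if its first or last diagonal entry is increased.
- **(T5)** If $C$ is TN and positive definite, then the matrix $(\det C[K\cup\{i\},K\cup\{j\}])_{i,j\notin K}$ is TN for every index set $K$ (Sylvester's identity).

Our constructions involve limits. The first lemma lets us approach them with numbers of polynomial length.

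**Lemma 2.1.** *Given a matrix $M(q)$ of rational Laurent polynomials and a rational $0<\delta<1$, we can find in polynomial time a rational $0<q<1$ at which every minor that is not identically zero is within a factor $\exp(\pm\delta)$ of its lowest-order term.*

**Proof.** Multiply by a common denominator, so that all coefficients are integers. Let $\omega\ge1$ bound the sum of their absolute values, and let $m$ be the number of rows. The coefficients of a minor are integers whose absolute values sum to at most $\omega^m$. The minor is therefore its lowest-order term times $1+\theta$, where $|\theta|\le q\omega^m$. Take $q=\delta/(2\omega^m)$. ∎

The second lemma is a symmetric form of Whitney's density theorem [16].

**Lemma 2.2.** *Given a symmetric TN matrix $C$, we can compute in polynomial time a symmetric matrix $C(q)$ of polynomials such that $C(0)=C$, and $C(q)$ is TP for $0<q<1$.*

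**Proof.** Let $C$ have order $m$, and let $L$ be bidiagonal, with ones on the diagonal and $q$ below it. Put

$$C^{(0)}:=C,\qquad C^{(k+1)}:=LC^{(k)}L^{\mathsf T}+q\,e_1e_1^{\mathsf T}.$$

These matrices are TN, by (T1) and (T4). The matrix $C$ is positive semidefinite, and the vectors $L^ke_1$, $0\le k<m$, form a triangular basis. Hence $C^{(m)}$ is positive definite. Take $C(q):=F(q)C^{(m)}F(q)$. ∎

Together, the two lemmas replace a symmetric TN matrix by a symmetric TP matrix, changing each nonzero minor by a factor within $\exp(\pm\delta)$. We call this step *smoothing*.

Next we consider targets that are consecutive in the order on $N\cup T$. This includes the case $t=1$.

**Theorem 2.3.** *Suppose that $C$ is TN and positive definite, and that $T$ is consecutive. Then the MERSP has an optimal solution $S$ for which $S\cup T$ is consecutive. It can therefore be solved by comparing at most $s+1$ sets.*

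**Proof.** Let $i<j<k$ lie outside a set $K$, and let $(c_{ab})$ be the covariance matrix conditioned on $Y_K$. Then

$$|c_{ab}|=\det C[K\cup\{a\},K\cup\{b\}]\,/\det C[K,K].$$

By (T5), $|c_{ik}|\,c_{jj}\le|c_{ij}|\,|c_{jk}|$. Since $c_{jk}^2\le c_{jj}c_{kk}$, it follows that $c_{ik}^2/c_{kk}\le c_{ij}^2/c_{jj}$. That is,

$$H_{K\cup\{j\}}(\{i\})\le H_{K\cup\{k\}}(\{i\}).$$

Apply this to each target in turn, using the chain rule for entropy. We find that if $T$ precedes $j<k$, with $k\in S$ and $j\in N\setminus S$, then replacing $k$ by $j$ does not increase $H_S(T)$. The same holds on the other side of $T$, by symmetry. Repeating such exchanges makes $S\cup T$ consecutive. ∎

As background, we indicate why published results settle the MESP for a TP matrix. Regard $s$-sets as increasing $s$-tuples, with componentwise maximum $\vee$ and minimum $\wedge$. An inequality of Skandera [15] (see also [8, Theorem 12.1]) gives

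$$H(S\vee S')+H(S\wedge S')\ge H(S)+H(S').$$

Encoding $(j_1,\dots,j_s)$ by the set $\{(k,i):i\le j_k\}$ turns $\vee$ and $\wedge$ into union and intersection. The MESP thus maximizes a supermodular function over a lattice family, which takes polynomial time [6, Chapter 10]. The logarithms may be rounded to polynomially many digits, after adding a small multiple of the squared size of the encoding set to preserve supermodularity. None of the proofs below uses this observation.

## 3. Two targets

In this section, we show that Theorem 2.3 has no counterpart when one target lies at each end of the order.

We start from exact cover by 3-sets [5]. We are given $n>s$ distinct triples from a set of $3s$ elements, and ask whether $s$ of them partition the set. As in the usual reduction to subset product, label the elements with the first $3s$ primes. Let $b$ be the product of all of the labels, and let $u_1<\dots<u_n$ be the products over the triples. An $s$-set $S$ is an exact cover if and only if

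$$u(S):=\prod_{j\in S}u_j=b.$$

Let $w:=(1,0,\dots,0,b)^{\mathsf T}\in\mathbb R^{s+1}$. The matrix $ww^{\mathsf T}$ is TN. Let $Q=Q(q)$ be the matrix obtained from it by Lemma 2.2, and let $Z=(Z_0,\dots,Z_s)$ be Gaussian with covariance $JQ^{-1}J$. Put $N:=\{1,\dots,n\}$, $T:=\{0,n+1\}$, and

$$Y_0:=Z_0+\xi,\qquad Y_j:=\sum_{k=0}^su_j^kZ_k\quad(j\in N),\qquad Y_{n+1}:=bZ_s+\xi',\tag{1}$$

where $\xi,\xi'$ are standard Gaussians, independent of each other and of $Z$.

**Lemma 3.1.** *For $0<q<1$, the covariance matrix $C$ of (1) is TN. Let $S\subset N$ with $|S|=s$, and define $p\in\mathbb R^{s+1}$ by $\sum_kp_k\zeta^k=\prod_{j\in S}(\zeta+u_j)$. Then $C[S,S]$ is nonsingular, and*

$$\det C_S[T,T]=1+\frac{u(S)^2+b^2}{p^{\mathsf T}Qp}.\tag{2}$$

**Proof.** The matrix $V$ of coefficients of $Z$ in (1) is a limit of Vandermonde matrices with positively scaled rows, the first node tending to $0$ and the last to $\infty$. Hence $V$ is TN. We obtain $C$ from $VJQ^{-1}JV^{\mathsf T}$ by adding 1 to the first and last diagonal entries. So $C$ is TN, by (T1), (T3) and (T4).

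The rows of $V$ indexed by $S$ are linearly independent, and their null space is spanned by $Jp$. Conditioning on $Y_S$ confines $Z$ to a line with this direction. Since $Z$ has inverse covariance $JQJ$, its conditional covariance is $Jpp^{\mathsf T}J/(p^{\mathsf T}Qp)$. Now $p_0=u(S)$ and $p_s=1$, so

$$C_S[T,T]=I+\frac{yy^{\mathsf T}}{p^{\mathsf T}Qp},\qquad y:=\bigl(u(S),\,(-1)^sb\bigr)^{\mathsf T}.$$

Taking determinants gives (2). ∎

**Theorem 3.2.** *For each fixed $t\ge2$, it is NP-complete to decide, given a TP instance of the MERSP and a rational $\theta$, whether some $s$-set $S\subset N$ has $\det C_S[T,T]\le\theta$.*

**Proof.** Membership in NP is clear. Since $p^{\mathsf T}Q(0)p=(u(S)+b)^2$, the right-hand side of (2) tends, as $q\to0$, to

$$\frac32+\frac12\left(\frac{u(S)-b}{u(S)+b}\right)^2.\tag{3}$$

This equals $3/2$ if $S$ is an exact cover. Otherwise it lies between $3/2+\eta$ and $2$, where $\eta:=1/(2(2b+1)^2)$.

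Let $\omega$ be the sum of the absolute values of the coefficients in $Q(q)$. The components of $p$ are positive and sum to at most $(1+b)^s$. Therefore

$$|p^{\mathsf T}(Q(q)-Q(0))p|\le q\,\omega(1+b)^{2s}.$$

For $q:=\eta/(16\,\omega(1+b)^{2s})$, the quantities (2) and (3) differ by at most $\eta/8$, for every $S$.

If $t>2$, append $t-2$ independent targets of unit variance, which does not affect (2). Finally, (2) is a ratio of two nonzero minors of $C$. We can therefore smooth $C$ while changing every such ratio by at most $\eta/8$. In the resulting TP instance, $\det C_S[T,T]\le3/2+\eta/2$ exactly when $S$ is an exact cover. ∎

## 4. A limit on bounds

The gap in Theorem 3.2 is exponentially small, so that theorem leaves room for very accurate bounds. In this section, we exclude such bounds when $t=n$.

We first show that the difference of the entropy functions of any two positive-definite TN matrices is, nearly, the objective of a TP instance. This plays the role of the embedding in [2, Section 2], with the added requirement that the joint matrix be TP.

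**Theorem 4.1.** *Let $A$ and $B$ be symmetric, positive-definite TN matrices of order $n$. In polynomial time, we can construct a rational $\gamma>0$ and a TP covariance matrix, with $n$ observing points and $n$ targets in alternation, such that*

$$\bigl|\,G(S)-\operatorname{ldet}A[S,S]+\operatorname{ldet}B[S,S]-|S|\ln\gamma\,\bigr|\le1\qquad\text{for all }S\subset N.\tag{4}$$

*The length of the output is at most that of the input times a polynomial in $n$.*

**Proof.** For $0<q<1$ and $j=1,\dots,n$, define the polynomials

$$f_j(\zeta):=\zeta^{j-1}\prod_{l=1}^{j-1}(1+q^{2l}\zeta),\qquad g_j(\zeta):=(1+q^{2j}\zeta)f_j(\zeta).$$

The sequence $f_1,g_1,\dots,f_n,g_n$ begins with 1, and each term is the preceding one times a factor $a+b\zeta$, with $a\ge0$ and $b>0$. Any such sequence has a nonsingular TN coefficient matrix. Indeed, let $a+b\zeta$ be the first factor, and let $\tilde M$ be the coefficient matrix of the later terms divided by it. The whole matrix is $\operatorname{diag}(1,\tilde M)$ times the bidiagonal coefficient matrix of

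$$1,\quad a+b\zeta,\quad (a+b\zeta)\zeta,\quad (a+b\zeta)\zeta^2,\quad\dots,$$

so the claim follows by induction.

Put $\nu:=2n^2$ and $c_j:=j(2n+1-2j)$, and note that $c_j<\nu$. Let $R:=\operatorname{diag}(q^{\nu-i^2})_{i=1}^n$, and let $Z=(Z_0,\dots,Z_{2n-1})$ be Gaussian with covariance $\operatorname{diag}(A,RBR)$. Write $\langle f\rangle$ for the result of substituting $Z_k$ for $\zeta^k$ in a polynomial $f$. The observable and target variables are

$$Y_j:=q^{\nu-c_j}\langle f_j\rangle+\langle g_j\rangle,\qquad Y_{j'}:=\langle g_j\rangle,$$

in the order $1,1',\dots,n,n'$. By (T1), $Y=MZ$ for a nonsingular TN matrix $M$. Hence the covariance matrix $C$ of $Y$ is TN and positive definite. As $q\to0$, we have $R\to0$ and $f_j,g_j\to\zeta^{j-1}$, so

$$C[N,N]\to A.\tag{5}$$

We now find $C_T[N,N]$. Up to scaling, our polynomials form the Newton basis for the nodes

$$(x_1,x_2,x_3,x_4,\dots)=(-q^{-2},\,0,\,-q^{-4},\,0,\dots).$$

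Newton's expansion of a monomial is

$$\zeta^k=\sum_{d=0}^kh_{k-d}(x_1,\dots,x_{d+1})\prod_{l=1}^d(\zeta-x_l),$$

where $h_r$ is the sum of all monomials of degree $r$. The polynomial $f_j$ has degree $2j-2$ and leading coefficient $q^{j(j-1)}$. Also, $\langle f_j\rangle=q^{c_j-\nu}(Y_j-Y_{j'})$.

Express $Z_{n+i-1}$, for $-n<i\le n$, in terms of $Y$. The coefficient of $Y_j$ is zero if $n+i+1<2j$. Otherwise it is

$$q^{c_j-\nu-j(j-1)}\,h_{n+i+1-2j}(-q^{-2},\dots,-q^{-2j})=(-1)^{n+i+1}\,q^{j^2-2ij-\nu}\,(1+O(q)).\tag{6}$$

Let $U_1$ and $U_2$ be the $n\times n$ matrices of these coefficients, for $i\le0$ and for $i\ge1$. Together they form the columns of $M^{-1}$ indexed by $N$, so

$$C_T[N,N]^{-1}=C^{-1}[N,N]=U_1^{\mathsf T}A^{-1}U_1+(R^{-1}U_2)^{\mathsf T}B^{-1}(R^{-1}U_2).$$

By (6), $q^{2\nu}U_1\to0$. The $(i,j)$ entry of $q^{2\nu}R^{-1}U_2$ is either zero or

$$(-1)^{n+i+1}q^{(i-j)^2}(1+O(q)),$$

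and the latter holds when $i=j$. This matrix therefore tends to $\pm J$, and

$$q^{-4\nu}C_T[N,N]\to JBJ.\tag{7}$$

The matrices $B$ and $JBJ$ have the same principal minors. By (5) and (7),

$$q^{4\nu|S|}\,\frac{\det C[S,S]\,\det C[T,T]}{\det C[S\cup T,S\cup T]}\to\frac{\det A[S,S]}{\det B[S,S]}.$$

The fraction on the left is $\exp G(S)$, and the entries of $C$ are polynomials in $q$. Choose $q$ by Lemma 2.1 with $\delta=1/6$, and put $\gamma:=q^{-4\nu}$. Then (4) holds with error $1/2$. Smoothing with $\delta=1/6$ adds at most $1/2$.

In each of these two stages, the polynomials have degree polynomial in $n$. Their coefficients are affine functions of the entries of the given matrices, with integer multipliers of length polynomial in $n$. The value of $q$ in Lemma 2.1 has length at most a polynomial in $n$ times that of the coefficients. This proves the claim about the length of the output. ∎

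Next we describe a supply of entropy functions of TN matrices. A family of intervals of $\{1,\dots,n\}$ is *laminar* if any two of its members are disjoint or nested. Consider functions of the form

$$\Phi(S)=\sum_{P\in\mathcal L}\phi_P(|S\cap P|),\tag{8}$$

where $\mathcal L$ is a laminar family of intervals, and each $\phi_P$ is concave and integer-valued on $\{0,\dots,|P|\}$.

**Lemma 4.2.** *Let $\Phi$ be as in (8), with $\phi_P(0)=0$ and with all values of the $\phi_P$ polynomially bounded in $n$. In polynomial time, we can construct an integer $\kappa\ge1$ and a symmetric matrix $A(\lambda)$ of integer Laurent polynomials such that, for all $\lambda\ge1$, $A(\lambda)$ is positive definite and TN, and*

$$0\le\operatorname{ldet}A(\lambda)[S,S]-2\Phi(S)\ln\lambda\le\ln\kappa\qquad\text{for all }S.$$

**Proof.** For $P\in\mathcal L$, let $V_P$ be the square Vandermonde matrix with nodes $1,\dots,|P|$, and let

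$$D_P:=\operatorname{diag}\bigl(\lambda^{\phi_P(k)-\phi_P(k-1)}\bigr)_{k=1}^{|P|}.$$

By the Cauchy–Binet formula, each order-$k$ minor of $V_PD_PV_P$ is a combination, with positive integer coefficients, of all order-$k$ principal minors of $D_P$. By concavity, its degree in $\lambda$ is $\phi_P(k)$.

Let $R_P$ be the identity matrix of order $n$, with the block $P$ replaced by $V_PD_PV_P$. List $\mathcal L$ as $P_1,\dots,P_r$ in nondecreasing order of length. Put $R:=R_{P_1}\cdots R_{P_r}$ and $A(\lambda):=RR^{\mathsf T}$. This matrix is positive definite and TN.

We have $\det A(\lambda)[S,S]=\sum_{S'}(\det R[S,S'])^2$. In turn, $\det R[S,S']$ is the sum of

$$\prod_{k=1}^r\det R_{P_k}[S_{k-1},S_k]$$

over all sequences $S=S_0,S_1,\dots,S_r=S'$ of sets of equal size. In a nonzero term, $S_{k-1}$ and $S_k$ agree outside $P_k$. Every interval listed before $P_k$ is contained in $P_k$ or disjoint from it, so $|S_{k-1}\cap P_k|=|S\cap P_k|$. Thus every nonzero term has degree $\Phi(S)$. The constant sequence gives a nonzero term.

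It follows that $\det A(\lambda)[S,S]$ has degree $2\Phi(S)$ and nonnegative integer coefficients. Their sum is $\det A(1)[S,S]$, which is at most $\kappa:=\det(I+A(1))$. ∎

Two laminar families are enough to describe a planar graph. We use the following standard fact about plane drawings. A partition of an ordered set is *noncrossing* if there are no $h<h'<k<k'$ with $h,k$ in one class and $h',k'$ in another.

**Lemma 4.3.** *The half-edges of a connected planar graph can be numbered, in polynomial time, so that their partition by vertices and their partition by edges are both noncrossing.*

**Proof.** In a plane drawing, surround each vertex by a small disk. For each edge of a spanning tree, join the two end disks by a thin band that runs beside the edge, avoiding the drawing and the other bands. The disks and bands form a topological disk $\Omega$, whose boundary meets the drawing once on each half-edge.

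Number the half-edges along this boundary. The order can be read from the tree and the cyclic orders at the vertices. The vertex classes are joined by disjoint stars inside $\Omega$, and the edge classes by disjoint arcs outside $\Omega$. By the Jordan curve theorem, both partitions are noncrossing. ∎

**Theorem 4.4.** *Fix $c>0$ and $0<\varepsilon<1$. Unless P = NP, no polynomial-time algorithm estimates $z$ within an additive $n^c+\ell^{1-\varepsilon}$ on all TP instances of the MERSP with $t=n$. Here $\ell$ is the length of the instance.*

**Proof.** It is NP-hard to compute the independence number $\operatorname{ind}(\Gamma)$ of a connected planar graph $\Gamma$ [5]. Let $\Gamma$ have $m\ge1$ edges, and number its half-edges $1,\dots,2m$ as in Lemma 4.3. Put $n:=8m$ and $s:=4m$, and assign the four points $4h-3,\dots,4h$ to half-edge $h$. We use four kinds of intervals:

- the *middle pairs* $\{4h-2,4h-1\}$;
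- the *vertex intervals* $\{4h,\dots,4k-3\}$, where $h<k$ are successive members of a vertex class;
- the *outer pairs* $\{4h-3,4h-2\}$ and $\{4h-1,4h\}$;
- the *edge intervals* $\{4h-1,\dots,4k-2\}$, where $h<k$ are the two halves of an edge.

By Lemma 4.3, the first two kinds form a laminar family, which remains laminar when singletons are added. The last two kinds also form a laminar family.

All four kinds have even length. For such an interval $P$, let $d_P(S):=\bigl|\,|S\cap P|-|P|/2\,\bigr|$. Choose a half-edge $h_v$ at each vertex $v$, and define

$$\begin{aligned}
\Phi_1(S)&:=\sum_v(4-2\deg v)\,|S\cap\{4h_v-3\}|\;-\;n^2\sum_{P\text{ middle or vertex}}d_P(S),\\
\Phi_2(S)&:=n^2\sum_{P\text{ outer}}(1-d_P(S))\;-\;\sum_{P\text{ edge}}d_P(S).
\end{aligned}$$

Both functions have the form (8). We claim that

$$\max_{|S|=s}\ \bigl(\Phi_1(S)-\Phi_2(S)\bigr)=4\operatorname{ind}(\Gamma).\tag{9}$$

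The terms multiplied by $n^2$ are nonnegative integers. Call $S$ *regular* if they all vanish. If $S$ is not regular, then

$$\Phi_1(S)-\Phi_2(S)\le4m+4m^2-n^2<0.$$

Suppose that $S$ is regular. The middle and outer pairs force $S$ to contain exactly the first two, or exactly the last two, of the points of each half-edge $h$. Put $x_h:=1$ in the first case and $x_h:=0$ in the second. A vertex interval then has $d_P(S)=|x_h-x_k|$, so all half-edges at $v$ share one value $x_v$. Conversely, every 0/1 assignment to the vertices gives a regular set of size $s$.

For a regular set, the interval of an edge $uv$ has

$$d_P(S)=2|x_u-x_v|=2x_u+2x_v-4x_ux_v.$$

Therefore

$$\Phi_1(S)-\Phi_2(S)=4\Bigl(\sum_vx_v-\sum_{uv}x_ux_v\Bigr).$$

Deleting one end of each edge with $x_u=x_v=1$ shows that the maximum of this expression is $4\operatorname{ind}(\Gamma)$. This proves (9).

Subtract the constants $\phi_P(0)$, and apply Lemma 4.2 to $\Phi_1$ and $\Phi_2$. Call the resulting matrices $A(\lambda)$ and $B(\lambda)$, and let $\kappa$ be the larger of the two constants. For an integer $\lambda\ge3$, apply Theorem 4.1 to these matrices. We obtain a TP instance with

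$$|z-z_0-8\operatorname{ind}(\Gamma)\ln\lambda|\le1+\ln\kappa,$$

where $z_0$ is the logarithm of a known rational number. Its length satisfies $\ell\le n^{c_0}\ln\lambda$, for an absolute constant $c_0$.

Take $\lambda:=3^r\kappa$, where $r:=n^{\lceil c+c_0/\varepsilon\rceil}$. The construction takes polynomial time. Each of $1+\ln\kappa$, $n^c$ and $\ell^{1-\varepsilon}$ is at most $\ln\lambda$. An estimate of $z$ with the stated accuracy thus gives $8\operatorname{ind}(\Gamma)\ln\lambda$ to within $3\ln\lambda$, which determines $\operatorname{ind}(\Gamma)$. ∎

The theorem applies to upper bounds on $z$, and also to the values of heuristic solutions. For comparison, $0\le z\le G(N)$. Moreover, $G(N)=O(\ell)$, since each minor of $C$ is a rational number of length $O(\ell)$.

## 5. A stationary process

The matrices of Sections 3 and 4 were designed for the purpose. In this section, we fix the process and vary only the locations of the points. Consider the covariance function $(\cosh(u-v))^{-\alpha}$ on the line, where $\alpha>0$. A location $u$ is specified by the rational number $x=\tanh u$. With $y=\tanh v$,

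$$(\cosh(u-v))^{-\alpha}=(\cosh u\cosh v)^{-\alpha}\sum_{k\ge0}c_k(xy)^k,\tag{10}$$

where the series is that of $(1-xy)^{-\alpha}$. Thus $c_0=1$ and

$$\rho_k:=c_k/c_{k-1}=1-(1-\alpha)/k.$$

After a translation, all locations are positive. Then (10), (T2) and the Cauchy–Binet formula show that the covariance matrix of any distinct points is TP.

For $\alpha=1$, Cauchy's determinant formula gives

$$\det C[S,S]=\prod_{i<j,\ i,j\in S}\tanh^2(u_i-u_j),$$

and hence

$$G(S)=-2\sum_{j\in S}\sum_{i\in T}\ln|\tanh(u_j-u_i)|.$$

The MERSP is then solved by sorting, whatever the targets. For $\alpha<1$, the determinant has an additional factor. We estimate it using the classical expansion in Schur polynomials (see [8,10]).

**Lemma 5.1.** *Let $0<\alpha<1$, and let $x_1,\dots,x_r$ be distinct positive numbers with sum $\sigma\le1/2$. Then*

$$\operatorname{ldet}\bigl((1-x_ix_j)^{-\alpha}\bigr)=\ln(c_0\cdots c_{r-1})+2\sum_{i<j}\ln|x_i-x_j|+\rho_r\sigma^2+\theta,\qquad|\theta|\le2\sigma^4.$$

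**Proof.** By the Cauchy–Binet formula, the determinant equals

$$\prod_{i<j}(x_i-x_j)^2\ \sum_\mu s_\mu(x)^2\prod_{i=1}^rc_{\mu_i+r-i},$$

where $\mu$ ranges over the partitions with at most $r$ parts, and $s_\mu$ is the Schur polynomial. Divide the sum by $c_0\cdots c_{r-1}$. The partitions of 0 and 1 contribute $1+\rho_r\sigma^2$.

The $c_k$ decrease, and $s_\mu(x)\ge0$. Moreover, $\sigma^k$ is a combination, with positive integer coefficients, of all the $s_\mu(x)$ with $|\mu|=k$ [10]. So the partitions of $k$ contribute at most $\sigma^{2k}$, and those with $k\ge2$ contribute between $0$ and $4\sigma^4/3$ in all. Now use $y-y^2/2\le\ln(1+y)\le y$, for $y\ge0$. ∎

**Theorem 5.2.** *Fix a rational $0<\alpha<1$. Given $s$ and the locations of $n$ observing points and $n$ targets, it is NP-hard to find an optimal solution of the MERSP for the covariance function $(\cosh(u-v))^{-\alpha}$.*

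**Proof.** Take an instance of exact cover as in Section 3, but label the elements with distinct powers of $n+1$. Let $a_j$ be the sum of the labels in triple $j$, and let $b$ be the sum of all of the labels. The $a_j$ are distinct positive integers, and $S$ is an exact cover if and only if $a(S):=\sum_{j\in S}a_j=b$. Put

$$U:=n+b+a(N),\qquad \Delta:=\rho_{s+n}-\rho_s\ge\frac{1-\alpha}{2n},\qquad\beta:=\rho_{s+n}\,a(N)+\Delta b\le U.$$

For a rational $0<q\le1/(8U)$, specify the observing points and the targets, respectively, by

$$x_j:=qa_j,\qquad y_j:=x_j+\frac{q^5(1-q^2\beta a_j)}{\prod_{i\ne j}|a_j-a_i|},\qquad j=1,\dots,n.$$

Then $0<y_j-x_j\le q^5$. These $2n$ numbers are distinct, and their sum is at most $1/2$.

Below, the constants implied by $O(\cdot)$ are absolute. For $i\ne j$, we have $|x_j-y_i|=q|a_j-a_i|(1+O(q^4))$. Consequently,

$$\sum_{i=1}^n\ln|x_j-y_i|=(n+4)\ln q-q^2\beta a_j+O(q^4U^4).$$

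Apply Lemma 5.1 to $S\cup T$ and to $S$, and subtract. The terms for pairs within $S$ cancel, as do the factors $\cosh u$ in (10) for the points of $S$. With $k_1$ and $k_2$ independent of the $s$-set $S$, we obtain

$$\begin{aligned}
H_S(T)&=k_1+q^2\Bigl(\rho_{s+n}\bigl(a(S)+a(N)\bigr)^2-\rho_s\,a(S)^2-2\beta\,a(S)\Bigr)+O(q^4U^5)\\
&=k_2+q^2\Delta\,\bigl(a(S)-b\bigr)^2+O(q^4U^5).
\end{aligned}$$

Take $q:=1/(KU^3)$, where $K$ is a sufficiently large integer depending only on $\alpha$. The error is then less than $q^2\Delta/3$ in absolute value. Hence, if an exact cover exists, every optimal $S$ is one. ∎

All three reductions use nearly singular matrices, and they say nothing about TP matrices of bounded condition number. Theorems 3.2 and 5.2 concern exact optimization only. We do not know whether, for a fixed number of targets, TP instances can be solved in polynomial time within any fixed additive error. We also leave open the complexity of the MERSP for $\alpha>1$, and for the covariance function $\exp(-u^2)$.
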